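\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\Df}{\mathrm{Disp}_f}
\newcommand{\DS}{\mathrm{Disp}_{\partial S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{A Rao--Blackwell Proof of the Risk Guarantee\\ for Feedback-Aware Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Feedback-aware tuning combines Q-learning fits using exponential weights computed from the data that produced those fits. Its guarantee, due to Kojima, consists of an unbiased risk estimate in a Gaussian shift model and an oracle inequality with an adaptation remainder. The usual route to such results computes Stein's risk estimate for the combined predictor and then bounds a signed correction. We replace these two calculations by a Rao--Blackwell argument. Draw one fit according to the weights and subtract the score of its selection probability. One integration by parts shows that the risk of this randomised fit is exactly the expected selected risk estimate plus the adaptation remainder. The combined predictor is its conditional mean. We recover the Gaussian theorem and its transfer to Q-function prediction risk with the original hypotheses and constants. The argument also shows that the oracle inequality needs no moment conditions, and its equality case shows that the coefficient of the remainder is optimal.
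\end{abstract}

\section{Introduction}
In a sequential multiple assignment randomised trial (SMART), Q-learning passes each fitted continuation value to the regression at the preceding stage. A completed fit is therefore generally a nonlinear function of the data. Kojima \cite{Kojima} compares such fits by their Stein risk estimates and combines them with exponential weights, a procedure called feedback-aware (FA) soft tuning. Theorem 1 of that paper gives an unbiased estimate of the risk of the combination and an oracle inequality in a Gaussian model. Its Theorem 2 carries both to the trial. The difficulty is that the weights and the fits depend on the same observation, so weighting destroys the unbiasedness of the individual risk estimates.

Research on unbiased risk estimation, aggregation and randomisation supplies the background. Stein's lemma \cite{Stein} was applied to data-weighted mixtures by George \cite{George} and by Leung and Barron \cite{LB}. The latter work is the closest: when the target matrix is the identity, the risk identity below is their formula for a mixture. Their method of differentiating the mixture has been used for affine estimators \cite{DS}, frame estimators \cite{DPW} and local risk bounds \cite{MVZ}. Other oracle bounds for nonlinear estimators tuned by Stein's estimate appear in \cite{BZ,Barnhard}, and \cite{TR} studies the optimism caused by such tuning. Drawing an index from exponential weights and using the Gibbs variational inequality are standard in PAC-Bayesian theory \cite{Catoni}, while randomised selection has been used to estimate prediction error after model search \cite{Tian}. Improvement by conditioning is the Rao--Blackwell principle \cite{Blackwell}. We are not aware of an earlier use of these tools that exhibits the adaptation remainder as part of the exact risk of a randomised estimator.

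We base the proof on that representation. Its only analytic step is an identity for one fit and one scalar weight. Summing the identity gives the risk of a randomly selected fit. The unbiased risk estimate is then a conditional variance decomposition, and the adaptation remainder comes from Jensen's inequality. The Jacobian of the combined predictor is never formed, and the signed correction cancels, so it does not have to be bounded. No result of \cite{Kojima} and no existing mixture formula is assumed.

Section~\ref{sec:gauss} introduces the randomised fit and states the Gaussian guarantee. Section~\ref{sec:transfer} treats prediction risk in a SMART. Section~\ref{sec:scope} records two by-products, and Section~\ref{sec:disc} compares the arguments. Complete proofs follow in the appended Supplementary Material, where Section S1 is the whole proof of the main theorem.

\section{Why estimated weights act as a random selection}\label{sec:gauss}
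Where does the adaptation remainder come from? After defining the combined predictor, we measure the bias that a weight creates in a single risk estimate. We then read the weights as selection probabilities.

\subsection{The Gaussian model and the combined predictor}
Let $w\sim\mathcal N_p(\delta,I_p)$. The target is $A\delta$, where $A\in\R^{m\times p}$ is known, and the library consists of $C^2$ maps $f_1,\ldots,f_J:\R^p\to\R^m$. We write $D$ for the Jacobian, $\nabla$ for the column gradient and $\|\cdot\|_F$ for the Frobenius norm. Functions without an argument are evaluated at $w$, and expectations are taken at the fixed mean $\delta$. The risk of $f_j$ and its Stein estimate are
\[
 R_j=\E\|f_j-A\delta\|^2,\qquad
 S_j=\|f_j-Aw\|^2+2\tr(A\tp Df_j)-\|A\|_F^2 .
\]
The moment condition of \cite{Kojima} is
\begin{equation}\label{eq:mom}
 \E\sum_{j=1}^J\bigl\{\|f_j\|^2+\|Df_j\|_F+\|\nabla S_j\|^2\bigr\}<\infty .
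\end{equation}

Let $\cW_J$ be the probability simplex and $\KL(q\Vert\pi)=\sum_jq_j\log(q_j/\pi_j)$, with $0\log0=0$. For a fixed $T>0$ and a fixed $\pi\in\cW_J$ with positive entries, put
\[
 \alpha_j=\frac{\pi_je^{-S_j/T}}{Z},\qquad
 Z=\sum_k\pi_ke^{-S_k/T},\qquad
 \bar f=\sum_j\alpha_jf_j .
\]
The combined predictor $\bar f$ has risk $R_\FA=\E\|\bar f-A\delta\|^2$. With $\bar s=\sum_j\alpha_j\nabla S_j$, the two dispersions and the signed correction are
\begin{equation}\label{eq:disp}
\begin{gathered}
 \Df=\sum_j\alpha_j\|f_j-\bar f\|^2,\qquad
 \DS=\sum_j\alpha_j\|A(\nabla S_j-\bar s)\|^2,\\
 B=-\frac2T\sum_j\alpha_j(f_j-\bar f)\tp A\nabla S_j .
\end{gathered}
\end{equation}

\subsection{How a weight biases a single risk estimate}
The following weighted form of Stein's identity involves only one member of the library.

\begin{proposition}\label{prop:weight}
Assume \eqref{eq:mom}, and let $a:\R^p\to\R$ be a bounded $C^1$ function with $\E\|\nabla a\|^2<\infty$. Then, for each $j$,
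\begin{equation}\label{eq:weight}
 \E\bigl[a\{\|f_j-A\delta\|^2-S_j\}\bigr]
 =\E\bigl\{(2f_j-Aw-A\delta)\tp A\nabla a\bigr\}.
\end{equation}
If $a$ has compact support, \eqref{eq:mom} is not needed.
\end{proposition}

Supplementary Section S1.1 contains the proof.

The choice $a=1$ gives $\E S_j=R_j$. The choice $a=\alpha_j$ accounts for estimating the weights, as we show next.

\subsection{A randomised fit and the Gaussian guarantee}
Draw an index $N$ with $\Pr(N=j\mid w)=\alpha_j$, and call
\[
 u_j=A\nabla\log\alpha_j
\]
the selection score. Because the weights sum to one, $\E(u_N\mid w)=0$. Hence $\bar f$ is the conditional mean of both $f_N$ and $f_N-u_N$. The first representation yields the risk identity in the next theorem, and the second yields the oracle inequality.

\begin{theorem}[{Kojima \cite[Theorem 1]{Kojima}}]\label{thm:gauss}
Under \eqref{eq:mom}, the statistic $S_\FA=\sum_j\alpha_jS_j-\Df+B$ satisfies $\E S_\FA=R_\FA$. In addition, $\E\DS$ is finite and
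\begin{equation}\label{eq:oracle}
\begin{split}
 R_\FA&\le\inf_{q\in\cW_J}\Bigl\{\sum_jq_jR_j+T\KL(q\Vert\pi)\Bigr\}+\frac{\E\DS}{T^2}\\
 &\le\min_j\{R_j+T\log(1/\pi_j)\}+\frac{\E\DS}{T^2}.
\end{split}
\end{equation}
When $\|A\nabla S_j(x)\|\le L$ for all $j$ and $x$, the last term does not exceed $L^2/T^2$, whatever the value of $\delta$.
\end{theorem}

Supplementary Section S1.2 contains the proof. Its central line is
\[
 R_\FA\le\E\|f_N-u_N-A\delta\|^2=\E S_N+\E\|u_N\|^2 .
\]
Subtracting the score cancels the correction $B$ and leaves $\E\|u_N\|^2$, which equals the adaptation remainder. The randomisation serves only the analysis; the predictor is still $\bar f$.

\section{Risk transfer at a prespecified stage}\label{sec:transfer}
To cover the whole guarantee, we include the passage from the Gaussian model to a SMART with a fixed number of stages. We fix the target stage and omit its index.

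Let $\mathcal H=L_2(\nu)$, where $\nu$ is the evaluation law of history and treatment. At sample size $n$, let $Q_n^*\in\mathcal H$ be the true Q-function and $\widehat Q_n^{(j)}$ the $j$th completed fit. Fix $\varsigma>0$ and orthonormal $\psi_1,\ldots,\psi_m\in\mathcal H$, and set $\Psi v=\sum_\ell v_\ell\psi_\ell$. The maps $f_j$ and the matrix $A$ now depend on a parameter $\vartheta$, which is suppressed at its true value $\vartheta_0$. Given statistics $(\widehat w_n,\widehat\vartheta_n)$, the tuned estimate is
\[
 \widehat Q_n^\FA=\sum_j\alpha_j(\widehat w_n;\widehat\vartheta_n)\widehat Q_n^{(j)} .
\]
Write $\cR_n^{(j)}=\E\|\widehat Q_n^{(j)}-Q_n^*\|^2$ and $\cR_n^\FA=\E\|\widehat Q_n^\FA-Q_n^*\|^2$, with norms in $\mathcal H$. The conditions are those of \cite[Assumption 1]{Kojima}.

\begin{assumption}\label{ass}
The following hold for the local parameter $\delta$.
\begin{enumerate}
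\item Random elements $(U_n,w_n^0)$, defined together with the data, converge weakly in $\mathcal H\times\R^p$ to $(U,w)$, where $w\sim\mathcal N_p(\delta,I_p)$ and $C_0=\E\|U\|^2<\infty$. Also $\widehat w_n-w_n^0\to_p0$ and $\widehat\vartheta_n\to_p\vartheta_0$.
\item The errors $e_{j,n}=\sqrt n(\widehat Q_n^{(j)}-Q_n^*)$ satisfy
$e_{j,n}=U_n+\varsigma\Psi\{f_j(w_n^0)-A\delta\}+o_p(1)$ in $\mathcal H$, and $\max_j\|e_{j,n}\|^2$ is uniformly integrable.
\item For every $\ell$, $\E(\langle U,\psi_\ell\rangle\mid w)=0$.
\item The matrix $A(\vartheta)$ is continuous at $\vartheta_0$. For $\vartheta$ near $\vartheta_0$, each $f_j(x;\vartheta)$ and its $x$-derivatives up to order two are jointly continuous. Condition \eqref{eq:mom} holds at $\vartheta_0$, and $T$, $\pi$ and the library are fixed.
\end{enumerate}
\end{assumption}

\begin{theorem}[{Kojima \cite[Theorem 2]{Kojima}}]\label{thm:transfer}
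Assumption~\ref{ass} implies
\begin{equation}\label{eq:lim}
 n\cR_n^{(j)}\to C_0+\varsigma^2R_j,\qquad n\cR_n^\FA\to C_0+\varsigma^2R_\FA,
\end{equation}
and
\begin{equation}\label{eq:limoracle}
 \limsup_{n\to\infty}\Bigl[n\cR_n^\FA-\inf_{q\in\cW_J}\Bigl\{\sum_jq_jn\cR_n^{(j)}+\varsigma^2T\KL(q\Vert\pi)\Bigr\}\Bigr]
 \le\frac{\varsigma^2}{T^2}\E\DS .
\end{equation}
Suppose further that $\widehat C_n\to_pC_0$, that $\widehat\varsigma_n\to_p\varsigma$, and that
$\widehat S_n=\widehat C_n+\widehat\varsigma_n^{\,2}S_\FA(\widehat w_n;\widehat\vartheta_n)$ is uniformly integrable. Then $\E\widehat S_n-n\cR_n^\FA\to0$.
\end{theorem}

Supplementary Section S2 contains the proof. Once Theorem~\ref{thm:gauss} is available, this is a standard convergence-of-moments argument, for which we claim no novelty. The verification of Assumption~\ref{ass} for a particular trial is a separate matter and is not revisited.

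\section{Moment conditions and the size of the remainder}\label{sec:scope}
The two ingredients of Section~\ref{sec:gauss} each give a further fact. Neither fact is needed for Theorems~\ref{thm:gauss} and~\ref{thm:transfer}.

\subsection{Why the oracle inequality needs no moments}
The weight in Proposition~\ref{prop:weight} may be cut off outside a compact set. This removes \eqref{eq:mom} from the inequality.

\begin{proposition}\label{prop:nomom}
Inequality \eqref{eq:oracle} holds for every finite library of $C^2$ maps, with values in $[0,\infty]$ and the convention $0\cdot\infty=0$.
\end{proposition}

Supplementary Section S3 contains the proof.

\subsection{Why the coefficient of the remainder cannot be reduced}
Conditioning loses nothing when $f_j-u_j$ is the same for all $j$, as happens for George's multiple shrinkage estimators \cite{George}. For an example, take $p=m=1$, $A=1$, $\delta=0$, equal prior weights and $f_\pm(w)=cw\pm1$ with $c=1-T/2$. Then $S_+-S_-=-2Tw$, so
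\[
 \alpha_\pm=\frac{e^{\pm w}}{2\cosh w},\qquad
 \bar f=cw+\tanh w,\qquad u_\pm=\pm1-\tanh w .
\]
The remainder is $\gamma=\E(1-\tanh^2w)>0$, and Stein's lemma gives $\E(w\tanh w)=\gamma$. The infimum in \eqref{eq:oracle} is $R_\pm=c^2+1$, whereas
\[
 R_\FA=c^2+2c\gamma+1-\gamma=c^2+1+(1-T)\gamma .
\]
Letting $T\downarrow0$ shows that the remainder cannot be multiplied by a universal constant smaller than one.

\section{Discussion}\label{sec:disc}
The Gaussian guarantee for FA tuning is a Rao--Blackwell inequality followed by the Gibbs inequality. The route of \cite{LB}, which is also the one outlined in \cite{Kojima}, has more steps. It applies Stein's lemma to the separate fits, differentiates the mixture and justifies the lemma for it, regroups the result into $S_\FA$, and bounds $B-\Df$. Here a single identity serves for the separate and the selected fits, and conditional expectation replaces the regrouping and the bound. The proof of the oracle inequality uses neither $S_\FA$ nor $\Df$.

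The saving is in calculation, since both routes rest on Stein's lemma and the Gibbs inequality. They reach the same constant because the conditional variance discarded by Jensen's inequality equals $\Df-B+\DS/T^2$. Our comparison with \cite{Kojima} refers to the outline in its main text; its supplement was not available to us.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{The Gaussian guarantee}
We use Stein's lemma \cite[Lemma 2]{Stein}, applied coordinatewise: if $h:\R^p\to\R^m$ is $C^1$ and $\E(\|h\|^2+\|Dh\|_F)<\infty$, then
\begin{equation}\label{eq:stein}
 \E\{h\tp A(w-\delta)\}=\E\tr(A\tp Dh).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:weight}}
Put $v=(f_j-A\delta)+(f_j-Aw)$. A difference of squares and the definition of $S_j$ give
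\[
 v\tp A(w-\delta)=\|f_j-A\delta\|^2-\|f_j-Aw\|^2,\qquad
 \tr(A\tp Dv)=S_j-\|f_j-Aw\|^2 .
\]
Take $h=av$, so that $Dh=a\,Dv+v(\nabla a)\tp$. The moments required for \eqref{eq:stein} are finite by \eqref{eq:mom} and the Cauchy--Schwarz inequality, or by continuity if $a$ has compact support. The terms $a\|f_j-Aw\|^2$ cancel in \eqref{eq:stein}, leaving \eqref{eq:weight}.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
Differentiating
\begin{equation}\label{eq:log}
 \log(\alpha_j/\pi_j)=-S_j/T-\log Z
\end{equation}
gives $\nabla\log\alpha_j=-(\nabla S_j-\bar s)/T$, whose norm is at most $2\max_k\|\nabla S_k\|/T$. Thus $\nabla\alpha_j$, $u_N$ and $f_N$ are square integrable by \eqref{eq:mom}, and $S_N$ is integrable. By \eqref{eq:disp},
\begin{equation}\label{eq:score}
 \E(u_N\mid w)=0,\qquad 2\E(f_N\tp u_N\mid w)=B,\qquad
 \E(\|u_N\|^2\mid w)=\DS/T^2 .
\end{equation}
In particular, $\E\DS<\infty$. Take $a=\alpha_j$ in \eqref{eq:weight}, so that $A\nabla a=\alpha_ju_j$, and sum over $j$. The part involving $Aw+A\delta$ vanishes because $\E(u_N\mid w)=0$, and therefore
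\begin{equation}\label{eq:key}
 \E\|f_N-A\delta\|^2=\E S_N+2\E(f_N\tp u_N).
\end{equation}

\emph{Risk identity.} Given $w$, the vector $f_N$ has mean $\bar f$ and total variance $\Df$. Hence \eqref{eq:key} reads $R_\FA+\E\Df=\E\sum_j\alpha_jS_j+\E B$, that is, $R_\FA=\E S_\FA$.

\emph{Oracle inequality.} Since $\bar f=\E(f_N-u_N\mid w)$, Jensen's inequality, $\E u_N=0$ and \eqref{eq:key} give
\begin{equation}\label{eq:rb}
 R_\FA\le\E\|f_N-A\delta-u_N\|^2=\E S_N+\E\|u_N\|^2=\E S_N+\E\DS/T^2 .
\end{equation}
For $q\in\cW_J$, average \eqref{eq:log} first under $\alpha$ and then under $q$. As $\KL(\alpha\Vert\pi)\ge0$ and $\KL(q\Vert\alpha)\ge0$, we obtain the Gibbs inequality
\begin{equation}\label{eq:gibbs}
 \sum_j\alpha_jS_j\le-T\log Z\le\sum_jq_jS_j+T\KL(q\Vert\pi).
\end{equation}
Take expectations, use $\E S_j=R_j$ from \eqref{eq:weight} with $a=1$, and substitute in \eqref{eq:rb}. This proves the first line of \eqref{eq:oracle}, and the vertices of $\cW_J$ give the second. Finally, a variance is at most the corresponding second moment, so $\DS\le\sum_j\alpha_j\|A\nabla S_j\|^2\le L^2$ under the stated bound.\qed

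\section{Proof of Theorem~\ref{thm:transfer}}
By (d), the functions $f_j$, $S_j$ and $\nabla S_j$, and hence $\alpha_j$ and $S_\FA$, are continuous at every point $(x,\vartheta_0)$. Let $a=(a_1,\ldots,a_J)$ be either $\alpha$ or a constant vertex of $\cW_J$, and put $g=\sum_ja_jf_j-A\delta$. By (a), (b), Slutsky's lemma and the continuous mapping theorem,
\[
 e_n:=\sum_ja_j(\widehat w_n;\widehat\vartheta_n)e_{j,n}\Rightarrow U+\varsigma\Psi g(w).
\]
The sequence $\|e_n\|^2\le\max_j\|e_{j,n}\|^2$ is uniformly integrable, so
\[
 \E\|e_n\|^2\to C_0+2\varsigma\sum_\ell\E\{g_\ell(w)\langle U,\psi_\ell\rangle\}+\varsigma^2\E\|g(w)\|^2 .
\]
The cross terms are integrable by the Cauchy--Schwarz inequality and vanish by (c). This proves both limits in \eqref{eq:lim}.

Replacing each $n\cR_n^{(j)}$ by its limit changes the infimum in \eqref{eq:limoracle} by at most $\max_j|n\cR_n^{(j)}-C_0-\varsigma^2R_j|$, which tends to zero. The constant $C_0$ then cancels, and \eqref{eq:oracle} gives \eqref{eq:limoracle}. Lastly, $\widehat S_n\Rightarrow C_0+\varsigma^2S_\FA(w)$ by the same continuity. Uniform integrability and Theorem~\ref{thm:gauss} give $\E\widehat S_n\to C_0+\varsigma^2R_\FA$, which is also the limit of $n\cR_n^\FA$.\qed

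\section{Proof of Proposition~\ref{prop:nomom}}
Fix $q\in\cW_J$ and let $M=\{\sum_jq_jR_j+T\KL(q\Vert\pi)+\E\DS/T^2\}^{1/2}$. We must show $R_\FA\le M^2$ and may assume $M<\infty$. Write $\ell_j=\|f_j-A\delta\|^2$ and $f_q=\sum_jq_jf_j$. Given $w$, Jensen's inequality for $f_N-u_N$ and the relations \eqref{eq:score} and \eqref{eq:gibbs} involve only finite sums. They therefore hold without \eqref{eq:mom}, and give
\begin{align*}
 \|\bar f-A\delta\|^2&\le\sum_j\alpha_j\ell_j-B+\frac{\DS}{T^2}\\
 &\le\sum_jq_j\ell_j+T\KL(q\Vert\pi)+\frac{\DS}{T^2}+\Delta,
\end{align*}
where $\Delta=\sum_j(\alpha_j-q_j)(\ell_j-S_j)-B$.

Let $\eta:\R^p\to[0,1]$ be $C^1$ with compact support and $\|A\nabla\eta\|\le\epsilon$. Put $X=\{\E(\eta^2\|\bar f-A\delta\|^2)\}^{1/2}$, which is finite. Summing \eqref{eq:weight} over $j$ with $a=\eta^2(\alpha_j-q_j)$ gives
\[
 \E(\eta^2\Delta)=4\E\{\eta(\bar f-f_q)\tp A\nabla\eta\}\le4\epsilon(X+M),
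\]
because $\E\|f_q-A\delta\|^2\le\sum_jq_jR_j\le M^2$. Hence $X^2\le M^2+4\epsilon(X+M)$, and so $X\le M+4\epsilon$. Now take $\eta(x)=\eta_0(x/r)$ for a fixed cut-off function $\eta_0$ with $\eta_0(0)=1$, and let $r\to\infty$. Then $\eta\to1$ pointwise and we may take $\epsilon\to0$, so Fatou's lemma gives $R_\FA\le M^2$.\qed

\end{document}
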